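\documentclass[11pt,onecolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\Reals}{\mathbb{R}}
\newcommand{\dif}{\mathrm{d}}
\newcommand{\A}{\mathcal{A}}

\begin{document}

\title{\huge{A Short Proof of Nishiyama's Binary Lower Bounds for Symmetric $f$-Divergences}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The minimum of a divergence under a constraint is often attained on two points. Nishiyama showed that, under a monotonicity condition on its binary divergence, a symmetrized $f$-divergence has such a minimum when the triangular discrimination is given. We prove this by one sign check and one integration: the binary divergence lies above a tangent parabola, and the constraint fixes the integral of the parabola. Under the same condition, the parabola also gives his bound for given means and variances, which is tight for equal variances. The proof uses no inverse function, second derivative or strict convexity. We also show that the condition is necessary for the first result to hold at every value of the constraint, provided that four-element measures are allowed.
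\end{abstract}

\section{Introduction}
Many estimates in information theory, statistics and physics bound an $f$-divergence~\cite{csiszar} from below by a quantity that is easier to compute. When the total variation distance is given, a symmetric $f$-divergence is minimized by two-element probability measures~\cite{gilardoni,sason}. Nishiyama~\cite{nishiyama} proved the analogous statement for a given triangular discrimination, assuming that $g'(t)/t$ is non-decreasing, where $g$ is the binary $f$-divergence. He deduced a lower bound for given means and variances. His proof computes $g'$ from $f$ and uses strict convexity to show that $g$ is invertible. It then differentiates $(g^{-1})^2$ twice to establish concavity, applies Jensen's inequality, and undoes the inversion. The earlier proof of the Kullback--Leibler case by Vo, Vu and Hasegawa~\cite{vo} also rests on a concavity property involving an inverse function.

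The aim of this note is to replace all of these steps by one observation. For $c\in(0,1)$ and $\lambda_c=g'(c)/(2c)$, the hypothesis says that $g(t)-\lambda_ct^2$ decreases up to $t=c$ and increases afterwards. The symmetrized divergence minus $\lambda_c$ times the triangular discrimination is an average of this function, so it is at least the value at $c$. We prove both theorems of~\cite{nishiyama} in this way, for every differentiable convex $f$ satisfying the hypothesis. The proofs are complete by the end of Section~\ref{sec_main}. Section~\ref{sec_appli} contains examples and a converse.

The ingredients have well-known precedents. Bounding an integral by a touching polynomial is classical in moment problems~\cite{karlin}. Integrating a pointwise inequality between generators is the functional domination method of Sason and Verd\'u~\cite{sasonverdu}, and a multiplier like $\lambda_c$ is used for total variation constraints in~\cite{wienecke}. Our variable $T$ below is standard for binary-input symmetric channels~\cite{richardson}, where Jensen's inequality in $T^2$ has been applied to the entropy and Bhattacharyya functionals~\cite{boczkowski}. Salazar~\cite{salazar} also works with $T^2$, on a doubled sample space, for symmetrized R\'enyi divergences. Our contribution is to use the hypothesis of~\cite{nishiyama} directly as the sign condition for a touching parabola, so that nothing has to be computed from the derivatives of $f$.

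\section{Preliminaries}
We follow the notation of~\cite{nishiyama}. All logarithms are natural.

\begin{definition}
For a convex function $f:(0,\infty)\to\Reals$ with $f(1)=0$, and probability measures $P,Q$ with densities $p,q$ relative to a measure $\mu$, the $f$-divergence and its symmetrization are
\begin{align}
D_f(P\|Q):=\int q f\Bigl(\frac pq\Bigr)\dif\mu,\qquad
S_f(P,Q):=\frac12\Bigl(D_f(P\|Q)+D_f(Q\|P)\Bigr).
\end{align}
Here $f(0):=\lim_{u\to0^+}f(u)$, $0f(\frac00):=0$, and $0f(\frac p0):=p\lim_{u\to\infty}f(u)/u$ for $p>0$. Every dominating measure $\mu$ gives the same values. The triangular discrimination is the case $f(u)=\frac{(1-u)^2}{2(1+u)}$, that is,
\begin{align}
\Delta(P,Q):=\frac12\int\frac{(p-q)^2}{p+q}\dif\mu.
\end{align}
\end{definition}

\begin{definition}
We write $\mathcal P[m_P,\sigma_P;m_Q,\sigma_Q]$ for the set of pairs $(P,Q)$ of Borel probability measures on $\Reals$ with means $m_P,m_Q$ and variances $\sigma_P^2,\sigma_Q^2$.
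\end{definition}

\begin{definition}
For $t\in[0,1]$, consider the two-element measures $R_t:=(\frac{1-t}2,\frac{1+t}2)$ and $R_t^\dagger:=(\frac{1+t}2,\frac{1-t}2)$. The binary $f$-divergence is
\begin{align}
\label{def_g}
g(t):=D_f(R_t\|R_t^\dagger)=\frac{1-t}2f\Bigl(\frac{1+t}{1-t}\Bigr)+\frac{1+t}2f\Bigl(\frac{1-t}{1+t}\Bigr).
\end{align}
\end{definition}

The function $g$ is continuous on $[0,1)$, and the conventions above give $g(1)=\lim_{t\to1^-}g(t)$, which may be $+\infty$. Convexity of $f$ gives $g(t)\geq f(1)=0=g(0)$.

\section{Main results}
\label{sec_main}
From now on, $f$ is convex and differentiable. The following are Theorems 1 and 2 of~\cite{nishiyama}, where $f$ is also assumed to be twice differentiable and strictly convex.

\begin{theorem}
\label{th_1}
Let $P,Q$ range over the probability measures on a measurable space $(\mathcal X,\mathscr F)$ with $\mathscr F\neq\{\emptyset,\mathcal X\}$. If $g'(t)/t$ is non-decreasing on $(0,1)$, then for each $d\in[0,1]$,
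\begin{align}
\label{th1_eq}
\min_{(P,Q):\,\Delta(P,Q)=d}S_f(P,Q)=g(\sqrt d),
\end{align}
and $(R_{\sqrt d},R_{\sqrt d}^\dagger)$ is a minimizer.
\end{theorem}

The assumption on $\mathscr F$ only ensures that two-element measures exist.

\begin{theorem}
\label{th_2}
Let $a:=m_P-m_Q$ and
\begin{align}
s:=\frac{|a|}{\sqrt{2(\sigma_P^2+\sigma_Q^2)+a^2}},
\end{align}
with $s:=0$ when $a=0$. If $g'(t)/t$ is non-decreasing on $(0,1)$, then
\begin{align}
\label{th2_eq}
S_f(P,Q)\geq g(s)\qquad\text{for all }(P,Q)\in\mathcal P[m_P,\sigma_P;m_Q,\sigma_Q].
\end{align}
If moreover $\sigma_P=\sigma_Q=\sigma$, so that $s=|a|/\sqrt{4\sigma^2+a^2}$, equality is attained in this set by $(R_s,R_s^\dagger)$ placed on suitable points.
\end{theorem}

\subsection{Proofs}
Take $\mu=\frac12(P+Q)$. This is a probability measure, and $p=1+T$, $q=1-T$ for a measurable function $T$ with $|T|\leq1$. The definitions then read
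\begin{align}
\label{rep}
S_f(P,Q)=\int g(|T|)\,\dif\mu,\qquad \Delta(P,Q)=\int T^2\,\dif\mu,
\end{align}
since the right side of \eqref{def_g} is even in $t$. Both theorems follow from one lemma.

\begin{lemma}
\label{lem_1}
Let $c\in(0,1)$ and $\lambda_c:=g'(c)/(2c)$. If $g'(t)/t$ is non-decreasing on $(0,1)$, then
\begin{align}
\label{parabola}
g(t)\geq g(c)+\lambda_c(t^2-c^2)\qquad\text{for all }t\in[0,1].
\end{align}
\end{lemma}

\begin{proof}
The derivative of $g(t)-\lambda_ct^2$ is $t\bigl(\frac{g'(t)}t-\frac{g'(c)}c\bigr)$, which is non-positive on $(0,c)$ and non-negative on $(c,1)$. Together with continuity at the endpoints, this shows that $g(t)-\lambda_ct^2$ is smallest at $t=c$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{th_1}}\mbox{}
\begin{proof}
Let $\Delta(P,Q)=d$ and $c=\sqrt d$. If $0<d<1$, put $t=|T|$ in \eqref{parabola} and integrate. By \eqref{rep},
\begin{align}
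S_f(P,Q)\geq g(c)+\lambda_c(d-c^2)=g(c).
\end{align}
If $d\in\{0,1\}$, then $\int T^2\dif\mu=d$ forces $|T|=c$ almost everywhere, so $S_f(P,Q)=g(c)$. Finally, the pair $(R_c,R_c^\dagger)$ has $|T|=c$, and therefore $\Delta=d$ and $S_f=g(c)$.
\end{proof}

\begin{remark}
\label{rem_1}
If $g'(t)/t$ is strictly increasing, then \eqref{parabola} is strict for $t\neq c$. In that case the minimizers in \eqref{th1_eq} are exactly the pairs with $|T|=\sqrt d$ almost everywhere.
\end{remark}

\subsubsection{Proof of Theorem~\ref{th_2}}\mbox{}
\begin{proof}
If $a=0$, then \eqref{th2_eq} follows from \eqref{rep} and $g\geq0$. Suppose that $a\neq0$, and put $m:=\frac12(m_P+m_Q)$. Since $T\,\dif\mu=\frac12(\dif P-\dif Q)$,
\begin{align}
\int(x-m)\,T\,\dif\mu=\frac a2,\qquad
\int(x-m)^2\,\dif\mu=\frac{\sigma_P^2+\sigma_Q^2}2+\frac{a^2}4=\frac{a^2}{4s^2}.
\end{align}
As in~\cite{falasco}, the Cauchy--Schwarz inequality gives $\Delta(P,Q)=\int T^2\dif\mu\geq s^2$. If $s=1$, then $\Delta(P,Q)=1$ and Theorem~\ref{th_1} applies. If $s<1$, use \eqref{parabola} with $c=s$. At $t=0$ it gives $\lambda_ss^2\geq g(s)\geq0$, and integrating it at $t=|T|$ gives
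\begin{align}
S_f(P,Q)\geq g(s)+\lambda_s\bigl(\Delta(P,Q)-s^2\bigr)\geq g(s).
\end{align}

For equal variances and any $a$, we check the extremal pair of~\cite{nishiyama}. Choose $b$ with $b^2=\sigma^2+a^2/4$ and $ab\geq0$, so that $sb=a/2$. Place $R_s$ and $R_s^\dagger$ on the points $(m-b,m+b)$. Their means are $m+sb=m_P$ and $m-sb=m_Q$, both variances are $b^2-s^2b^2=\sigma^2$, and $S_f=g(s)$. (If $b=0$, both measures are the point mass at $m$, and $S_f=0=g(s)$.)
\end{proof}

\begin{remark}
In the variable $u=t^2$, the parabola in \eqref{parabola} is a supporting line of $g(\sqrt u)$, as in the usual proof of Jensen's inequality. The underlying convexity is thus the same as in~\cite{nishiyama}, where it appears as concavity of $(g^{-1})^2$. Proposition~\ref{prop_1} below shows that this convexity is equivalent to the conclusion of Theorem~\ref{th_1} when four-element measures are allowed. The saving is that the one supporting line we need is read off from the hypothesis.
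\end{remark}

\section{Applications of main results}
\label{sec_appli}
\subsection{Inequalities for the triangular discrimination}
The proof of Theorem~\ref{th_1} uses \eqref{parabola} at a single value of $c$. This gives an exact criterion for each value of the constraint.

\begin{proposition}
\label{prop_1}
Let $f$ be convex and differentiable, and suppose that $\mathscr F$ contains four disjoint non-empty sets. For $c\in(0,1)$, the identity \eqref{th1_eq} holds at $d=c^2$ if and only if \eqref{parabola} holds. It holds for every $d\in[0,1]$ if and only if $g'(t)/t$ is non-decreasing on $(0,1)$.
\end{proposition}

\begin{proof}
Both ``if'' parts were proved above. For the converse we mix binary pairs on disjoint supports, a device familiar from the study of joint ranges~\cite{harremoes}. Assume \eqref{th1_eq} at $d=c^2$, and fix $t\in[0,1]$ with $t\neq c$. Take $v\in(0,1)$ on the other side of $c$, and $\theta\in(0,1)$ with $\theta t^2+(1-\theta)v^2=c^2$. The four-element measures
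\begin{align}
P=\bigl(\theta R_t,(1-\theta)R_v\bigr),\qquad Q=\bigl(\theta R_t^\dagger,(1-\theta)R_v^\dagger\bigr)
\end{align}
have $\Delta(P,Q)=c^2$. Hence $\theta g(t)+(1-\theta)g(v)=S_f(P,Q)\geq g(c)$, which rearranges to
\begin{align}
g(t)\geq g(c)+\frac{g(v)-g(c)}{v^2-c^2}\,(t^2-c^2).
\end{align}
Letting $v\to c$ yields \eqref{parabola}. If this holds for every $c$, adding it to the same inequality with $t$ and $c$ exchanged gives $(\lambda_t-\lambda_c)(t^2-c^2)\geq0$ for $t,c\in(0,1)$. So $g'(t)/t=2\lambda_t$ is non-decreasing.
\end{proof}

The first two examples below are from~\cite{nishiyama}. The third lies outside the hypothesis of Theorem~\ref{th_1}.
\begin{itemize}
\item Squared Hellinger distance, $f(u)=\frac12(\sqrt u-1)^2$:\\
Here $g(t)=1-\sqrt{1-t^2}$, and \eqref{parabola} is the arithmetic--geometric mean inequality for $1-t^2$ and $1-c^2$. Thus $H^2(P,Q)\geq1-\sqrt{1-\Delta(P,Q)}$.

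\item Jensen--Shannon divergence, $f(u)=\frac u2\ln u-\frac{1+u}2\ln\frac{1+u}2$:\\
Here $g(t)=\frac{1+t}2\ln(1+t)+\frac{1-t}2\ln(1-t)$, and $g'(t)/t=\sum_{k\geq0}t^{2k}/(2k+1)$ is increasing. Thus $\mathrm{JS}(P,Q)\geq g(\sqrt{\Delta(P,Q)})$.

\item A polynomial binary divergence:\\
Let $\phi(t)=t^2-t^4+t^6$, which is convex because $\phi''(t)=2-12t^2+30t^4>0$. The function $f(u)=\frac{1+u}2\phi\bigl(\frac{u-1}{u+1}\bigr)$ is convex, being the perspective of $\phi$ along a line, and its binary divergence is $g=\phi$. The ratio $g'(t)/t=2-4t^2+6t^4$ is not monotone, but
\begin{align}
g(t)-g(c)-\lambda_c(t^2-c^2)=(t^2-c^2)^2(t^2+2c^2-1).
\end{align}
In the setting of Proposition~\ref{prop_1}, the identity \eqref{th1_eq} therefore holds at $d\in(0,1)$ exactly when $d\geq\frac12$.
\end{itemize}

\subsection{Application to nonequilibrium physics}
Consider a Markov jump process with finitely many states on a time interval $[0,\tau]$, and let $K_{nm}(y)\geq0$ be the probability flux from state $m$ to state $n\neq m$ at time $y$. Its dynamical activity, entropy production and pseudo-entropy production are
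\begin{align}
\A_\tau&:=\int_0^\tau\sum_{n<m}(K_{nm}+K_{mn})\,\dif y,\\
\Sigma_\tau&:=\int_0^\tau\sum_{n<m}(K_{nm}-K_{mn})\ln\frac{K_{nm}}{K_{mn}}\,\dif y,\\
\Sigma_\tau^{\mathrm{ps}}&:=2\int_0^\tau\sum_{n<m}\frac{(K_{nm}-K_{mn})^2}{K_{nm}+K_{mn}}\,\dif y.
\end{align}
Assume $0<\A_\tau<\infty$. Following~\cite{nishiyama}, let $P$ and $Q$ have densities $K_{nm}(y)/\A_\tau$ and $K_{mn}(y)/\A_\tau$ on the triples $(n,m,y)$ with $n\neq m$, and take $f(u)=u\ln u$. Then $S_f(P,Q)=\Sigma_\tau/\A_\tau$ and $\Delta(P,Q)=\Sigma_\tau^{\mathrm{ps}}/(2\A_\tau)$. Since $g(t)=t\ln\frac{1+t}{1-t}=2\sum_{k\geq1}t^{2k}/(2k-1)$, the ratio $g'(t)/t$ is strictly increasing. Theorem~\ref{th_1} gives the relation of~\cite{vo} in the form
\begin{align}
\Sigma_\tau\geq\A_\tau\,c\ln\frac{1+c}{1-c},\qquad c=\sqrt{\frac{\Sigma_\tau^{\mathrm{ps}}}{2\A_\tau}}.
\end{align}
By Remark~\ref{rem_1}, equality holds exactly when $|K_{nm}-K_{mn}|=c\,(K_{nm}+K_{mn})$ for all $n\neq m$ at almost every time.

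\section{Conclusion}
For differentiable convex $f$ with $g'(t)/t$ non-decreasing, both lower bounds of~\cite{nishiyama} follow by integrating the tangent parabola \eqref{parabola}, with one use of the Cauchy--Schwarz inequality for the second. When four-element measures are allowed, the parabola also decides, for each $d\in(0,1)$, whether $(R_{\sqrt d},R_{\sqrt d}^\dagger)$ is a minimizer.

We have not addressed the questions raised in~\cite{nishiyama} about asymmetric divergences and the exact minimum for unequal variances.

\end{document}
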